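\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of Distributed Averaging over Strongly Connected Signed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the distributed averaging theorems of Du, Meng and Wu. These concern strongly connected, digon sign-symmetric signed digraphs without self-loops, and two linear protocols whose gains are principal minors of the unsigned Laplacian matrix. Either protocol yields signed-average consensus exactly when the digraph is structurally balanced, and state stability exactly when it is not. We observe that each gain is itself the Laplacian determinant of a structurally unbalanced digraph, formed by attaching one negative self-loop to the unsigned digraph. One maximum-modulus argument, together with Cramer's rule, then supplies both the properties of the gains and the convergence of the protocols. The proof needs no potential function, invariance principle, matrix-tree theorem, Perron--Frobenius theory or earlier consensus result. Under the same assumptions, we also recover the fixed-time theorem of those authors by combining this argument with their Lyapunov estimate.
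\end{abstract}

\begin{IEEEkeywords}
Distributed averaging, Laplacian cofactor, negative self-loop, signed network, structural balance.
\end{IEEEkeywords}

\section{Introduction}

In distributed averaging, agents compute the mean of their initial states by exchanging information with their neighbors. For {\it unsigned networks}, where all interactions are cooperative, the Laplacian protocol does this on strongly connected, weight balanced digraphs \cite{Olfa04}. Without weight balance, the limit is weighted by a left null vector of the Laplacian matrix. In \cite{Li09}, this vector is expressed through principal minors and used to design averaging protocols. Lyapunov functions for such digraphs are developed in \cite{Zhang12}.

{\it Signed networks} admit antagonistic interactions as well. It is shown in \cite{Alta13} that, on a strongly connected, digon sign-symmetric digraph, the agents agree up to sign under structural balance and tend to zero otherwise. If the digraph is also weight balanced, the agreed value is the signed average. Du, Meng and Wu \cite[Theorems 1 and 2]{Du19} removed the weight balance requirement with two protocols whose gains are the principal minors just mentioned. Their analysis passes through five lemmas, an improved Laplacian potential function and LaSalle's theorem. It also quotes the semi-cycle criterion for structural balance, spectral results on signed Laplacians, and the fact that the minors form a positive left null vector.

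A shorter route is to quote this last fact and apply \cite{Alta13} to the reweighted graphs. That route leaves the work in two separate theories, since the fact about minors needs its own proof. It is derived from Tutte's matrix-tree theorem in \cite{Leen19}, and from Markov chains and resolvents in \cite{Kozd13}. The algebraic half follows from cofactor identities \cite{Sahi13,Viss26}, but the sign of the minors takes a further input, such as the theory of Z-matrices in \cite{Viss26}.

In this paper, we obtain both parts from one lemma of a few lines. Attaching a negative self-loop to a node of the unsigned digraph makes it structurally unbalanced, and the Laplacian determinant of the result is the gain of that node. Thus the gains are positive for the same reason that unbalanced networks are stable. Cramer's rule for the same matrix shows that the gains form a left null vector, and the lemma then settles both protocols in both sign cases.

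The tools are classical. The lemma uses Taussky's argument for the equality case of Ger\v{s}gorin's theorem \cite{Taus49}, and for loopless digon sign-symmetric digraphs its conclusion is known from \cite{Alta13}. Negative loops are standard in signed graph theory \cite{Zasl82}. The Laplacian with one perturbed diagonal entry, and its stability, are familiar in pinning control \cite{Chen07}. Finding the sign of a minor from eigenvalues is also standard (see, e.g., \cite{Luan26}). Our contribution is the reduction of the gain problem to the structurally unbalanced case, and the resulting proof.

Section II states the problem. Section III presents the two lemmas, which are proved in the Appendix. The averaging theorem is proved in Section IV, and fixed-time convergence is treated in Section V. Sections VI and VII contain an example and conclusions.

\emph{Notations}: We write $\mathcal{F}_n=\{1,\ldots,n\}$. The vectors $1_n$, $0_n$ and $e_i$ are the all-ones vector, the zero vector and the $i$th coordinate vector of $\mathbb{R}^n$, and $\|\cdot\|$ is the Euclidean norm. A matrix or linear map is Hurwitz if all its eigenvalues have negative real parts.

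\section{Problem Statement}

Let $n\geq2$ agents $v_1,\ldots,v_n$ have real states governed by
\begin{equation}\label{eq:agents}
\dot{x}_i=u_i,\quad i\in\mathcal{F}_n,
\end{equation}
and put $x=[x_1,\ldots,x_n]^T$ and $x_0=x(0)$. Following \cite{Du19}, the network achieves {\it signed-average consensus} if for every $x_0$ there is a $\sigma\in\{\pm1\}^n$ with
\begin{equation}\label{eq:avg}
\lim_{t\to\infty}x(t)=\frac{\sigma^Tx_0}{n}\,\sigma .
\end{equation}
It achieves {\it state stability} if $x(t)\to0_n$ for every $x_0$. The problem is to decide which behavior the protocols of \cite{Du19} produce.

\begin{remark}
The proof of Theorem \ref{thm:main} takes for granted only basic properties of determinants and the fact that all solutions of $\dot{y}=Hy$ tend to zero when $H$ is Hurwitz.
\end{remark}

\section{Graph-Theoretic Analysis}

\subsection{Signed Digraphs and Signatures}

A matrix $B=[b_{ij}]\in\mathbb{R}^{n\times n}$ defines a signed digraph $\mathcal{G}(B)$ with an edge from $v_j$ to $v_i$ whenever $b_{ij}\neq0$. In that case $v_j$ is a neighbor of $v_i$. Self-loops are allowed. The digraph is strongly connected if each node can be reached from every other along edges. Its Laplacian matrix $\mathcal{L}(B)$ is given by
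\begin{equation}\label{eq:lap}
\left(\mathcal{L}(B)z\right)_i=\sum_{j=1}^n\left(|b_{ij}|z_i-b_{ij}z_j\right).
\end{equation}

\begin{definition}[Signature]
A signature of $\mathcal{G}(B)$ is a vector $\sigma\in\{\pm1\}^n$ such that
\begin{equation}\label{eq:sig}
b_{ij}\sigma_i\sigma_j=|b_{ij}|,\quad\forall i,j\in\mathcal{F}_n.
\end{equation}
The digraph is structurally balanced if it has a signature, and structurally unbalanced otherwise.
\end{definition}

This is the usual notion: $\sigma$ divides the nodes into two groups, one possibly empty, with positive edges inside the groups and negative edges between them. A signature satisfies $\mathcal{L}(B)\sigma=0_n$ by (\ref{eq:lap}). On a strongly connected digraph it is unique up to sign, because (\ref{eq:sig}) fixes $\sigma_i\sigma_j$ on each edge.

\begin{lemma}\label{lem:max}
Let $\mathcal{G}(B)$ be strongly connected, possibly with self-loops. If $\mathcal{L}(B)z=\lambda z$ with $z\in\mathbb{C}^n\setminus\{0_n\}$ and $\mathrm{Re}\,\lambda\leq0$, then $\lambda=0$ and $z$ is a multiple of a signature. In particular, $-\mathcal{L}(B)$ is Hurwitz if $\mathcal{G}(B)$ is structurally unbalanced.
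\end{lemma}

\begin{proof}
The argument is given in Appendix A.
\end{proof}

\subsection{Gains and Negative Self-Loops}

The topology of (\ref{eq:agents}) is a signed digraph $\mathcal{G}=\mathcal{G}(A)$ with Laplacian $L=[l_{ij}]=\mathcal{L}(A)$. As in \cite{Du19}, $\mathcal{G}$ has no self-loops ($a_{ii}=0$) and is digon sign-symmetric ($a_{ij}a_{ji}\geq0$).

\begin{definition}[Gains and Mirror Signed Graph \cite{Du19}]
The induced unsigned digraph $\overline{\mathcal{G}}$ has weights $|a_{ij}|$ and Laplacian $\overline{L}=[\,\overline{l}_{ij}]$. The gain $w_i$ is the determinant of $\overline{L}$ with row $i$ and column $i$ deleted. Put $w=[w_1,\ldots,w_n]^T$ and $W=\mathrm{diag}\{w_1,\ldots,w_n\}$. The mirror signed graph $\mathcal{G}(\hat{A})$ has weights
\begin{equation}\label{eq:mirror}
\hat{a}_{ij}=\frac{w_ia_{ij}+w_ja_{ji}}{2}
\end{equation}
and symmetric Laplacian $\hat{L}=\mathcal{L}(\hat{A})$.
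\end{definition}

By (\ref{eq:lap}), a self-loop of weight $-1/2$ at $v_i$ changes $\overline{L}$ into $\overline{L}+e_ie_i^T$. Applying Lemma \ref{lem:max} to this matrix leads to everything we need about the gains.

\begin{lemma}\label{lem:gain}
If $\mathcal{G}$ is strongly connected, then
\[
w_i=\det\left(\overline{L}+e_ie_i^T\right)>0,\quad\forall i\in\mathcal{F}_n,
\]
and $w^T\overline{L}=0_n^T$.
\end{lemma}

\begin{proof}
The argument is given in Appendix B.
\end{proof}

\section{Averaging Protocols and Main Result}

The two protocols of \cite{Du19} have the common form
\[
u_i=-\sum_{j=1}^n|b_{ij}|\left(x_i-\mathrm{sgn}(b_{ij})x_j\right),
\]
with $B=\hat{A}$ for the first and $B=WA$ for the second. Since the gains are positive, $\mathcal{L}(WA)=WL$. The closed-loop systems are therefore
\begin{equation}\label{eq:sys}
\dot{x}=-Mx,\qquad M=\mathcal{L}(B)\in\{\hat{L},\,WL\}.
\end{equation}
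The next statement consists of Theorems 1 and 2 of \cite{Du19}.

\begin{theorem}\label{thm:main}
Let $\mathcal{G}$ be a strongly connected, digon sign-symmetric signed digraph without self-loops. For either choice of $M$, the system (\ref{eq:sys}) achieves
\begin{enumerate}
\item signed-average consensus if and only if $\mathcal{G}$ is structurally balanced, and then (\ref{eq:avg}) holds with $\sigma$ a signature of $\mathcal{G}$;
\item state stability if and only if $\mathcal{G}$ is structurally unbalanced.
\end{enumerate}
\end{theorem}

\begin{proof}
The gains are positive by Lemma \ref{lem:gain}, and $a_{ij}a_{ji}\geq0$, so no cancellation occurs in (\ref{eq:mirror}). Thus $\mathcal{G}(B)$ arises from $\mathcal{G}$ by rescaling edges by positive factors and, if $B=\hat{A}$, adding their reversals with the same signs. Hence $\mathcal{G}(B)$ is strongly connected and has the same signatures as $\mathcal{G}$.

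``$\Leftarrow$'': 1) Let $\sigma$ be a signature, so that $M\sigma=0_n$. We also have $\sigma^TM=0_n^T$. For $\hat{L}$ this follows from symmetry. For $WL$, (\ref{eq:sig}) gives $\sigma_il_{ij}=\overline{l}_{ij}\sigma_j$, and so by Lemma \ref{lem:gain}
\[
(\sigma^TWL)_j=(w^T\overline{L})_j\,\sigma_j=0.
\]
The hyperplane $\{z\in\mathbb{C}^n:\sigma^Tz=0\}$ is therefore invariant under $M$. It contains neither of the signatures $\pm\sigma$, so the restriction of $-M$ to it is Hurwitz by Lemma \ref{lem:max}. The vector $y=x-(\sigma^Tx_0/n)\sigma$ starts in this hyperplane and satisfies $\dot{y}=-My$. Hence $y\to0_n$, which is (\ref{eq:avg}).

2) If $\mathcal{G}$ has no signature, $-M$ is Hurwitz by Lemma \ref{lem:max}.

``$\Rightarrow$'': The two behaviors exclude each other, since for $x_0=e_1$ the limit in (\ref{eq:avg}) is nonzero for every choice of signs. As $\mathcal{G}$ is either structurally balanced or unbalanced, both converses follow.
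\end{proof}

\begin{remark}
Written out in full, the route through \cite{Li09} and \cite{Alta13} needs three results about strongly connected digraphs: positivity of the minors, convergence in the structurally balanced case, and stability in the unbalanced case. Here all three come from Lemma \ref{lem:max}. The identity $\hat{L}=(WL+L^TW)/2$ and the sum-of-squares formula for its quadratic form, on which \cite{Du19} rests, are not used.
\end{remark}

\begin{remark}
Digon sign-symmetry served only to prevent cancellation in (\ref{eq:mirror}), so Theorem \ref{thm:main} holds for $M=WL$ without it. It cannot be dropped for $M=\hat{L}$: the unbalanced digraph with $n=2$, $a_{12}=1$ and $a_{21}=-1$ has $\hat{L}=0$.
\end{remark}

\section{An Application to Fixed-Time Consensus}

Lemma \ref{lem:max} also provides the spectral facts behind \cite[Theorem 3]{Du19}. We include that result for completeness. The Lyapunov estimate below is the one used there.

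Let $k_1,k_2>0$, and let $m>r$ and $q>p$ be positive odd integers. With $\xi=\hat{L}x$ and real odd roots, the protocol is
\begin{equation}\label{eq:fixed}
u_i=-k_1\xi_i^{m/r}-k_2\xi_i^{p/q},\quad i\in\mathcal{F}_n.
\end{equation}

\begin{theorem}\label{thm:fixed}
Let $\mathcal{G}$ be as in Theorem \ref{thm:main}, and let $\lambda_1\leq\cdots\leq\lambda_n$ be the eigenvalues of $\hat{L}$. Put $\mu=\lambda_2$ if $\mathcal{G}$ is structurally balanced and $\mu=\lambda_1$ otherwise. Then $\mu>0$, and every solution of (\ref{eq:agents}) under (\ref{eq:fixed}) is constant for
\[
t\geq T=\frac{1}{\mu}\left(\frac{n^{\frac{m-r}{2r}}}{k_1}\frac{r}{m-r}+\frac{1}{k_2}\frac{q}{q-p}\right).
\]
In the balanced case its final value is $c\sigma$, where $\sigma$ is a signature and $c\in\mathbb{R}$ may vanish (as it does for $x_0=0_n$). In the unbalanced case its final value is $0_n$.
\end{theorem}

\begin{proof}
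As shown above, $\mathcal{G}(\hat{A})$ is strongly connected and has the signatures of $\mathcal{G}$. By Lemma \ref{lem:max}, the symmetric matrix $\hat{L}$ is positive semidefinite, with null space $\mathrm{span}\{\sigma\}$ or $\{0_n\}$ in the respective cases. So $\mu$ is its least positive eigenvalue, and $\psi=(\mu x^T\hat{L}x)^{1/2}\leq\|\xi\|$. With $\alpha=m/r>1$ and $\beta=p/q<1$,
\[
\frac{d}{dt}\psi^2=-2\mu\sum_{i=1}^n\left(k_1|\xi_i|^{1+\alpha}+k_2|\xi_i|^{1+\beta}\right).
\]
Thus $\psi$ is nonincreasing. This bounds $\xi$ and $\dot{x}$, so solutions extend to all $t\geq0$. Convexity of $s^{(1+\alpha)/2}$ and subadditivity of $s^{(1+\beta)/2}$ give
\[
\sum_i|\xi_i|^{1+\alpha}\geq n^{\frac{1-\alpha}{2}}\|\xi\|^{1+\alpha},\quad
\sum_i|\xi_i|^{1+\beta}\geq\|\xi\|^{1+\beta}.
\]
Hence $\dot{\psi}\leq-\mu k_1n^{(1-\alpha)/2}\psi^{\alpha}-\mu k_2\psi^{\beta}$ while $\psi>0$, and this can last no longer than
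\[
\int_1^\infty\frac{n^{(\alpha-1)/2}}{\mu k_1s^{\alpha}}\,ds+\int_0^1\frac{ds}{\mu k_2s^{\beta}}=T.
\]
Afterwards $\xi=0_n$, so $x$ rests in the null space of $\hat{L}$.
\end{proof}

\section{An Example}

\begin{example}
Take the directed triangle with $a_{12}=1$, $a_{23}=-2$ and $a_{31}=\pm3$, which is not weight balanced. A self-loop of weight $-1/2$ at $v_1$ in $\overline{\mathcal{G}}$ gives
\[
\overline{L}+e_1e_1^T=\begin{bmatrix}2&-1&0\\0&2&-2\\-3&0&3\end{bmatrix}.
\]
Its determinant and the three cofactors of its first row all equal $w_1=6$. Similarly, $w_2=3$ and $w_3=2$.

For $a_{31}=-3$, the vector $\sigma=[1,1,-1]^T$ is a signature, and $WL$ has eigenvalues $0$ and $9\pm3\sqrt{3}\,\mathrm{i}$. From $x_0=[1,2,6]^T$, both systems (\ref{eq:sys}) converge to $[-1,-1,1]^T$. For $a_{31}=3$ there is no signature, $WL$ has eigenvalues $12$ and $3\pm3\sqrt{3}\,\mathrm{i}$, and all states tend to zero.
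\end{example}

\section{Conclusions}

We have reproved the averaging theorems of \cite{Du19} under their original assumptions. Each gain is the Laplacian determinant of a digraph with one negative self-loop. As a result, a single eigenvector lemma governs both the gains and the closed-loop systems.

\section*{Appendix}

\subsection{Proof of Lemma \ref{lem:max}}

\begin{proof}
Divide $z$ by an entry of largest modulus, so that all $|z_j|\leq1$ and some entry equals $1$. For any $i$ with $z_i\in\{\pm1\}$, multiplying row $i$ of $\mathcal{L}(B)z=\lambda z$ by $z_i$ gives
\[
\lambda=\sum_{j=1}^n\left(|b_{ij}|-b_{ij}z_iz_j\right).
\]
Since $|b_{ij}z_iz_j|\leq|b_{ij}|$, each term is zero or has positive real part. As $\mathrm{Re}\,\lambda\leq0$, all terms are zero. Thus $\lambda=0$ and $b_{ij}z_iz_j=|b_{ij}|$ for all $j$. In particular, $z_j\in\{\pm1\}$ for every neighbor $v_j$ of $v_i$. By strong connectivity the argument reaches every node, so $z$ is a signature.
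\end{proof}

\subsection{Proof of Lemma \ref{lem:gain}}

\begin{proof}
Fix $i$ and attach a self-loop of weight $-1/2$ to $v_i$ in $\overline{\mathcal{G}}$. The new digraph is strongly connected and has Laplacian $P=\overline{L}+e_ie_i^T$. It has no signature, since (\ref{eq:sig}) fails on the loop. By Lemma \ref{lem:max}, the real eigenvalues of $P$ are positive. The others occur in conjugate pairs, so $\det P>0$.

From $\overline{L}1_n=0_n$ we get $P1_n=e_i$, and Cramer's rule shows that every cofactor in row $i$ of $P$ equals $\det P$. These are also the cofactors in row $i$ of $\overline{L}$, because the two matrices agree outside that row. The diagonal one is $w_i$, so all of them equal $w_i=\det P>0$. This holds for every $i$, and expanding $\det\overline{L}=0$ along any column $j$ gives $\sum_{i=1}^nw_i\overline{l}_{ij}=0$.
\end{proof}

\end{document}
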